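# Multiplicative Approximation of the Shapley Value Is NP-Hard for Every Unbounded Union of Conjunctive Regular Path Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value measures how much an edge or a vertex of a graph database contributes to a query answer. Khalil and Kimelfeld determined which quantifier-free conjunctive regular path queries (CRPQs) admit a multiplicative approximation of this value. They left open the cases of acyclic graphs and of existential variables. We settle both, in data complexity.

Fix a union of CRPQs with existential variables, and let the input range over all graphs or over acyclic graphs. If the minimal supports of the query among these graphs have bounded size, then the known sampling scheme is a multiplicative FPRAS. We prove that in every other case it is NP-hard to approximate the value within ratio $2^{cN}$, where $N$ is the number of edges, all of them players, and $c>0$ depends on the query. For some such queries, ratio $2^N$ is attainable. If exogenous edges are allowed, then deciding whether the value is nonzero is NP-complete.

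The same dichotomy holds for vertices. There, on general graphs with exogenous vertices, the NP-completeness extends to all unbounded two-way queries. We also complete the classification of exact computation for quantifier-free CRPQs, for both edges and vertices.

## 1 Introduction

Queries over graph databases usually ask about paths. A regular path query (RPQ) selects the pairs of vertices joined by a path whose label lies in a regular language, and a CRPQ is a conjunction of such conditions. Adding union and existential quantification gives the class of UCRPQs, the standard navigational extension of unions of conjunctive queries.

An answer to such a query can have many overlapping witnesses. To explain it, one can treat the *endogenous* data items as players of a cooperative game, hold the *exogenous* items fixed, and score each player by its Shapley value [18]. Sampling approximates this score additively. With recursive queries the scores can be exponentially small, so comparing them calls for a multiplicative approximation.

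Khalil and Kimelfeld [17] studied this problem for CRPQs without quantifiers, unions or redundant atoms. They showed that exact computation for edges is #P-hard if some atom has a word of length at least three. They also showed that a multiplicative fully polynomial randomized approximation scheme (FPRAS) exists if and only if all atom languages are finite, assuming NP ⊄ BPP. Their lower bound comes from deciding whether an edge lies on a simple path, which is easy on acyclic graphs. They asked about acyclic graphs, existential variables, and the remaining cases of exact computation.

Bienvenu, Figueira and Lafourcade extended the exact dichotomy to several classes, including connected UCRPQs without constants [6]. They also studied approximation for ontology-mediated queries [7] and the problem of deciding whether a fact is relevant [8]. To our knowledge, no earlier inapproximability result covers every unbounded UCRPQ, or reachability on acyclic graphs.

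Results on probabilistic graphs point in both directions. The probability that $s$ reaches $t$ has an FPRAS on acyclic graphs [3, 13] and even on all directed graphs [12]. The complementary probability is #BIS-hard to approximate on acyclic graphs [13].

**Contribution.** Our main result, Theorem 5.1, strengthens the approximation dichotomy of [17] in three ways.

1. It covers every UCRPQ. The criterion becomes *boundedness*, which is decidable.
2. It holds on acyclic graphs too, with boundedness on acyclic graphs as the criterion. In particular, acyclicity helps no RPQ with an infinite language.
3. It gives NP-hardness for ratio $2^{cN}$ without exogenous edges. In that setting the zero test can be easy, so the method of [17] cannot apply. The linear exponent is best possible in general.

We prove the same dichotomy for vertices (Theorem 6.2). On general graphs with exogenous vertices, we extend its first hardness statement to two-way queries (Theorem 6.3).

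As a smaller contribution, we close the gaps in exact computation for quantifier-free CRPQs without redundancy. The threshold is word length three for both edges and vertices, and hardness needs no exogenous items (Theorems 4.1 and 6.1).

The main step is to find, in a model of any unbounded UCRPQ, a path that can be replaced by an arbitrary acyclic network so that the query tests exactly reachability in that network. The strategy of locating a hard pattern inside a model of an unbounded query follows Amarilli and Ceylan [1], who used it for exact probabilistic evaluation.

**Paper organization.** Sections 2 and 3 give the definitions. Section 4 treats exact computation and Section 5 treats approximation, both for edges. Section 6 turns to vertices, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Graphs and Path Queries

A *graph* over a finite alphabet $\Sigma$ is a finite pair $G=(V,E)$ with $E\subseteq V\times\Sigma\times V$. A walk may traverse an edge $(u,a,v)$ forward, reading $a$, or backward, reading a new letter $a^-$. We write $\Sigma^\pm$ for the extended alphabet.

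A *two-way query* $q(\vec x)$ is a finite disjunction of formulas
$$\exists \vec y\ \bigwedge_i (z_i,L_i,z_i'),$$
where $z_i,z_i'$ are variables from $\vec x,\vec y$ and each $L_i$ is a regular language over $\Sigma^\pm$. The special cases are as follows.

- A *UCRPQ* has all its languages over $\Sigma$.
- A *CRPQ* is, as in [17], a UCRPQ with one disjunct and no quantifiers. It is *without redundancy* if deleting any atom changes its answers on some graph.
- An *RPQ* is a CRPQ $(x,L,y)$ with two distinct variables.

Throughout, $k$ and $r$ bound the numbers of variables and atoms in a disjunct.

Every graph comes with a tuple $\vec u$ of vertices, the answer to be explained. A *match* consists of a disjunct, an assignment of vertices to its variables that sends $\vec x$ to $\vec u$, and, for each atom, a walk between the assigned vertices that reads a word of $L_i$. We write $G\models q$ if a match exists. A subgraph keeps the tuple $\vec u$, and it fails $q$ if it misses a vertex of $\vec u$. Homomorphisms are required to preserve labels and the answer tuple, so they preserve $\models$.

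**Boundedness.** A *minimal support* is a graph that satisfies $q$ while none of its proper subgraphs does. Let $\mathcal G$ be the class of all graphs or the class of *acyclic* graphs, those with no directed cycle. We say that $q$ is *bounded on $\mathcal G$* if its minimal supports in $\mathcal G$ have boundedly many edges. They then have boundedly many vertices too.

For example, $\exists y\,(x,ab^*,y)$ is bounded on both classes, and $\exists y\,(x,a^*b,y)$ is bounded on neither. The query $(x,a^*,y)\wedge(y,a^*,x)$ is bounded only on acyclic graphs.

Boundedness on all graphs means equivalence to a union of conjunctive queries with equalities. Barceló, Figueira and Romero [4] proved that deciding it is ExpSpace-complete for two-way queries.

**Observation 2.1.** *It is decidable whether a UCRPQ $q$ is bounded on acyclic graphs.*

*Proof.* Rewrite each atom $(z,L,z')$ with $\varepsilon\in L$ as $z=z'\vee(z,L\setminus\{\varepsilon\},z')$, and distribute. Drop every disjunct whose path atoms contain a directed cycle once equated variables are identified. The resulting query $q'$ agrees with $q$ on acyclic graphs.

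Every model of $q'$ is the target of a homomorphism from an acyclic model, obtained by taking one vertex per class of equated variables and a fresh path per atom. A small support in that model has a small image. Hence $q$ is bounded on acyclic graphs if and only if $q'$ is bounded on all graphs. ∎

**Gluing.** A *context* $C$ is a graph, including its answer tuple, with two distinct *terminals* $s,t$. A *piece* $P$ is a graph with distinct terminals $s,t$ and no answer tuple. Its other vertices form its *interior*. The graph $C+P$ is their disjoint union with corresponding terminals identified. A nonempty word $w$ also denotes the piece that is a simple path reading $w$ from $s$ to $t$.

### 2.2 The Shapley Value

Let $X$ be a set of $N$ players, and let $v:2^X\to\{0,1\}$ be monotone. A player $e$ is *pivotal* for $B\subseteq X\setminus\{e\}$ if $v(B)=0$ and $v(B\cup\{e\})=1$. The Shapley value of $e$ is the probability that $e$ is pivotal for its set of predecessors in a uniformly random order of $X$.

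Let $\Pr_p$ refer to keeping each player independently with probability $p$. The identity
$$\int_0^1p^i(1-p)^j\,dp=\frac{i!\,j!}{(i+j+1)!}\ \ge\ 4^{-(i+j)}\tag{1}$$
gives Owen's formula [19]:
$$\mathrm{Shapley}(e)=\int_0^1{\Pr}_p[e\text{ is pivotal}]\,dp.\tag{2}$$

## 3 The Shapley Value of Edges

The query $q$ is fixed. The input is a graph $G$ with its tuple $\vec u$, a set $X$ of endogenous edges, and an edge $e\in X$. For $B\subseteq X$, let $G_B$ be obtained from $G$ by deleting $X\setminus B$. The goal is to find $\mathrm{Shapley}(e)$ in the game where $v(B)=1$ if and only if $G_B\models q$. Subtracting $v(\emptyset)$, as in [17], does not change this value.

**Example 3.1.** Let $q=(x,a^*,y)$ and $\vec u=(s,t)$. Let $G$ consist of a path of three $a$-edges from $s$ to $t$ and a shortcut $(s,a,t)$. If all edges are endogenous, an edge of the path has value $\int_0^1p^2(1-p)\,dp=1/12$. If the shortcut is exogenous, the value drops to zero, although the edge lies on a simple path. Our hardness proof for approximation exploits such shortcuts.

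## 4 Complexity of Exact Computation

### 4.1 Results

**Theorem 4.1.** *Let $q$ be a CRPQ without redundancy. If all words in its languages have length at most two, then the Shapley value of an edge is computable in polynomial time. Otherwise, the problem is $\mathrm{FP}^{\#\mathrm P}$-complete, even if all edges are endogenous.*

Hardness with exogenous edges is due to [17], and our proof adapts the interpolation method of [6, 18]. The tractable side can also be derived through probabilistic query evaluation [9, 10]. We give direct proofs that carry over to vertices.

### 4.2 Proof of Hardness

Membership holds because $N!\cdot\mathrm{Shapley}(e)$ counts permutations with a property that can be checked in polynomial time.

Suppose that an atom $\alpha$ has a word $w=\sigma_1\cdots\sigma_\ell$ with $\ell\ge3$. Since $\alpha$ is not redundant, some graph $C$ satisfies all the other atoms and violates $\alpha$. Take as terminals the vertices assigned to the two ends of $\alpha$. In this proof only, the terminals may coincide. Then $C+w\models q$. Replace $C$ with a minimal subgraph that contains $\vec u$ and keeps this property. The atom $\alpha$ remains false in $C$.

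Call a piece $P$ *layered* if its vertices lie in layers $0,\dots,\ell$, the extreme layers are $\{s\}$ and $\{t\}$, and every edge goes from some layer $i-1$ to layer $i$ with label $\sigma_i$. A *full path* goes through all the layers. For every subgraph $F$ of $C+P$,
$$F\models q\iff C\subseteq F\text{ and }F\text{ contains a full path of }P.\tag{3}$$
The right side gives a copy of $C+w$ in $F$. Conversely, suppose that $F\models q$. The walk for $\alpha$ has its ends in $C$ and must use an edge of $P$, so it contains a full path. Collapsing each layer maps $F$ to $(F\cap C)+w$, so $F\cap C=C$ by minimality.

Let $P$ have $M$ players, and let $U(p)=\sum_{i=0}^M a_ip^i$ be the probability that no full path of $P$ survives. Add $j+1$ fresh paths reading $w$ from $s$ to $t$, and choose $e$ on the last one. Let $\kappa$ be the number of players in $C$, and let $d=\ell$ be the number on each new path. By (2) and (3),
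$$\mathrm{Shapley}(e)=\int_0^1p^{\kappa+d-1}(1-p^d)^j\,U(p)\,dp.$$
By binomial expansion, these values for $j=0,\dots,M$ determine the numbers
$$\int_0^1p^{\kappa+d-1+dj}\,U(p)\,dp=\sum_{i=0}^M\frac{a_i}{i+\kappa+d(j+1)}\qquad(j=0,\dots,M).$$
This linear system has a nonsingular Cauchy matrix, so we recover $U$ in polynomial time.

Amarilli and Kimelfeld [2] proved that it is #P-hard to count the subsets of a database that satisfy $\exists x,y\,(R(x)\wedge S(x,y)\wedge T(y))$. Given a database, let layers 1 and 2 be copies of its domain, and let every other layer be a single vertex. Encode the facts of $R$, $S$ and $T$ as the edges entering layers 1, 2 and 3, and join the remaining layers by a path. The fraction of satisfying subsets is then $2^{\ell-3}(1-U(1/2))$. ∎

### 4.3 Proof of Tractability

Let $W$ be the set of vertices of $\vec u$. Form one *block* from the edges inside $W$. For each vertex $z\notin W$, form a block from the edges between $z$ and $W$. The blocks are disjoint and have constant size. Every walk of length at most two with both ends in $W$ lies in a single block.

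For a block $Z$ and a set $I$ of atoms, let $f_{Z,I}(p)$ be the probability that no atom of $I$ has a surviving walk in $Z$. We compute this polynomial by enumeration. By independence and inclusion–exclusion,
$${\Pr}_p[G_B\models q]=\sum_I(-1)^{|I|}\prod_Z f_{Z,I}(p).$$
Compute this polynomial once with $e$ present and once with $e$ absent. By (2), the integral of the difference is $\mathrm{Shapley}(e)$. ∎

## 5 Complexity of Approximation

An estimate of a number $f$ is *within ratio $\rho$* if it lies in $[f/\rho,\rho f]$. A *multiplicative FPRAS* achieves ratio $1+\epsilon$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

### 5.1 Results

**Theorem 5.1 (Main).** *Let $q$ be a UCRPQ, and let $\mathcal G$ be the class of all graphs or the class of acyclic graphs. Consider the Shapley value of edges for inputs in $\mathcal G$.*

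*If $q$ is bounded on $\mathcal G$, then the value has a multiplicative FPRAS, and its positivity is decidable in polynomial time. Otherwise, both of the following hold, even on graphs of bounded degree.*

*(a) With exogenous edges allowed, it is NP-complete to decide whether $\mathrm{Shapley}(e)>0$.*

*(b) For some $c>0$ depending on $q$, it is NP-hard to approximate $\mathrm{Shapley}(e)$ within ratio $2^{cN}$ on graphs with $N$ edges, all endogenous.*

*Hence, unless NP ⊆ BPP, a multiplicative FPRAS exists if and only if $q$ is bounded on $\mathcal G$.*

The theorem contains the dichotomy of [17]. A CRPQ with finite languages is clearly bounded. If a non-redundant atom has an infinite language, then (3) yields arbitrarily large minimal supports $C+w$.

For an RPQ, every path that reads a word of the language is an acyclic minimal support. This gives the following answer to the question on acyclic graphs.

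**Corollary 5.2.** *Unless NP ⊆ BPP, an RPQ has a multiplicative FPRAS on acyclic graphs if and only if its language is finite. This remains true if all edges are endogenous.*

The exponent in (b) cannot be made superlinear. Suppose that all edges are endogenous. For $(x,a^*,y)$ on acyclic graphs, an edge has positive value exactly when it lies on an $a$-path from the source to the target. For $\exists x\,(x,a^+,x)$ on all graphs, it has positive value exactly when it lies on an $a$-cycle. Both queries are unbounded, and both tests take polynomial time. By (1), a positive value lies in $[4^{-N},1]$, so the estimate $2^{-N}$ is then within ratio $2^N$.

### 5.2 Proof of Hardness

We first find a path whose length the query cannot detect. We then show that acyclic networks can be substituted for such a path, and finally we construct a hard network. Only Lemma 5.6 needs $q$ to be a UCRPQ. The other lemmas hold for two-way queries and words over $\Sigma^\pm$, which we use in Section 6.

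#### Stable words

For nonempty words, write $w\equiv w'$ if $C+w\models q\iff C+w'\models q$ for every context $C$. This is a congruence for concatenation, since a prefix and a suffix of a path can be absorbed into the context. A word $w$ is *stable* if $|w|\ge2$ and $w^j\equiv w$ for all $j\ge1$. The next lemma is a standard finite-index argument.

**Lemma 5.3.** *Every sufficiently long word has three consecutive factors that are stable and equivalent to each other.*

*Proof.* Let $A$ be the disjoint union of finite automata for the atoms of $q$. Let $\vec z$ be a $k$-tuple of vertices of the piece $w$. Its *profile* records, for every two positions of $(s,t,\vec z)$ and every two states of $A$, whether some walk inside the piece leads from the first vertex to the second and takes $A$ from the first state to the second. The *type* of $w$ is the set of profiles of all its $k$-tuples. There are finitely many types.

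Suppose that $w$ and $w'$ have the same type, and take a match in $C+w$. List the images of the variables that are mapped to the interior of $w$, padding the list with $s$. Reassign these variables according to a tuple of $w'$ with the same profile.

Cut each walk of the match at its visits to $s$ and $t$. Each portion lies inside $C$, or lies inside $w$ and has its ends among the terminals and the listed vertices. A portion of the second kind can be replaced by a walk in $w'$ with the same change of state. Thus $C+w'\models q$. By symmetry $w\equiv w'$, so $\equiv$ has finitely many classes.

Now colour each pair of even positions of a long word by the class of the factor between them. Ramsey's theorem gives four positions whose pairs all have the same colour. The three factors between them satisfy $w\equiv w'\equiv w''\equiv ww'$. Hence $ww\equiv w$, and all three are stable. ∎

A *network* $H$ is an acyclic directed multigraph with distinct nodes $s,t$, such that no arc enters $s$ and no arc leaves $t$. We reserve the words *node* and *arc* for networks. The network is *broken* if it has no directed path from $s$ to $t$. The piece $H(w)$ is obtained by replacing each arc with a fresh path reading $w$.

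Suppose that the nodes are given integer numbers that increase along arcs. To *stretch* $H(w)$, replace the path of each arc from number $i$ to number $j$ with a path reading $w^{j-i}$. If $w$ is stable, this does not change the truth of $q$ in any context. Indeed, we can replace the paths one at a time, viewing the rest of the graph as the context.

**Lemma 5.4.** *If $w$ is stable, $H$ is a network and $C+H(w)\models q$, then $C+w\models q$.*

*Proof.* Number the nodes $0,\dots,n$ in a topological order with $s$ first and $t$ last, and stretch. The stretched piece maps homomorphically to the path $w^n$, with node $i$ sent to the end of the $i$th copy of $w$. So $C+w^n\models q$, and $w^n\equiv w$. ∎

**Lemma 5.5.** *If $q$ is unbounded on $\mathcal G$, then $\mathcal G$ contains minimal supports of the form $C+v$ with $v$ an arbitrarily long word. If $q$ is a UCRPQ, then $v$ can be taken over $\Sigma$.*

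*Proof.* Take a minimal support $G\in\mathcal G$ with $M$ edges, and a match in it. Build $G'$ by keeping the images of the variables and replacing each nonempty walk of the match with a fresh path that has the same ends and label. Then $G'\models q$, and $G'$ maps homomorphically to $G$. In particular, $G'\in\mathcal G$.

Let $D\subseteq G'$ be a minimal support. Its image satisfies $q$ and is therefore all of $G$. So $D$ has at least $M$ edges. By minimality, $D$ consists of the vertices and walks of one match, so it has at most $k$ weakly connected components.

On each of the at most $r$ fresh paths, split the edges of $D$ into maximal runs of consecutive edges. A run that contains neither the first nor the last edge of the path is a whole component of $D$. So each path has at most $k+2$ runs, and some run has at least $M/(r(k+2))$ edges.

Omit the first edge of this run, so that its ends are distinct. Its inner vertices have no other incident edges and do not occur in $\vec u$. Hence $D=C+v$, where $v$ is its label. Finally, $M$ can be arbitrarily large. ∎

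#### Switches

A *switch* is a pair $(C,w)$ of a context and a stable word such that
$$C+w\models q,\qquad\text{and}\qquad C+H(w)\not\models q\ \text{ for every broken network }H.$$

For $w$ over $\Sigma$, a directed walk can enter $H(w)$ only at $s$ and leave it only at $t$. Since $H(w)$ is acyclic, a directed cycle of $C+H(w)$ would yield one of $C+w$. Therefore, for such $w$,
$$C+w\in\mathcal G\ \Longrightarrow\ C+H(w)\in\mathcal G.\tag{4}$$

**Lemma 5.6.** *Every UCRPQ that is unbounded on $\mathcal G$ has a switch $(C,w)$ with $w$ over $\Sigma$ and $C+w\in\mathcal G$.*

*Proof.* By Lemmas 5.3 and 5.5, there is a minimal support $D=C_0+v$ in $\mathcal G$ whose path $v$ has $k+1$ non-overlapping segments with stable labels $w_0,\dots,w_k$ over $\Sigma$.

Suppose that the required switch does not exist. View $D$ as a context plus segment 0. This pair is not a switch, so we can replace the segment with $H_0(w_0)$ for some broken network $H_0$, and $q$ still holds. By (4), the graph stays in $\mathcal G$. Repeat this for segments $1,\dots,k$, each time in the current graph. We obtain a graph $D^*\models q$ in which segment $i$ has become $H_i(w_i)$, with every $H_i$ broken.

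Take a match in $D^*$. It assigns at most $k$ variables, and the $k+1$ pieces have disjoint interiors. So for some $i$, no variable is mapped to the interior of $H_i(w_i)$. The walks of the match are directed, and their ends lie outside this interior. A walk that used an edge of $H_i(w_i)$ would therefore cross it from $s$ to $t$, which is impossible.

Hence $q$ still holds after we delete the interior of $H_i(w_i)$. Apply Lemma 5.4 to each of the other $k$ pieces, turning it back into the original segment. The result is a proper subgraph of $D$ that satisfies $q$, a contradiction. ∎

A switch $(C,w)$ is *tight* if no proper subgraph $C'$ of $C$ that contains $s,t,\vec u$ satisfies $C'+w\models q$. Every switch can be made tight by shrinking $C$, since the condition on broken networks passes to subgraphs. An arc of $H$ is *intact* in a subgraph of $C+H(w)$ if its whole path is present.

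**Lemma 5.7.** *Let $(C,w)$ be a tight switch, $H$ a network, and $F$ a subgraph of $C+H(w)$. Then $F\models q$ if and only if $C\subseteq F$ and the intact arcs contain a directed path from $s$ to $t$.*

*Proof.* If the condition holds, then $F$ contains a copy of $C+w$.

Conversely, suppose that $F\models q$. Let $C'$ be $F\cap C$ together with $s$ and $t$. Obtain a network $H'$ from $H$ by replacing each non-intact arc $(g,h)$ with two arcs $(g,h')$ and $(g',h)$, where $g',h'$ are fresh nodes. The path of such an arc misses an edge in $F$. Map the part before that edge into the path of $(g,h')$, and the part after it into the path of $(g',h)$. This gives a homomorphism from $F$ to $C'+H'(w)$, so the latter satisfies $q$.

It follows that $C+H'(w)\models q$, so $H'$ is not broken. A path from $s$ to $t$ cannot visit a fresh node, so it consists of intact arcs. In particular, $s,t\in F$. Lemma 5.4 gives $C'+w\models q$, and tightness gives $C'=C$. ∎

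#### The reduction

We use the following form of the PCP theorem, due to Feige [11]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some constant $\eta>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

The network below follows the familiar encoding of satisfiability by paths with forbidden pairs [14]; see also [16] on induced disjoint paths. The additional point is that constantly many endogenous copies of each constraint create an exponential gap in the Shapley value.

**Lemma 5.8.** *If $q$ has a tight switch $(C,w)$, then statements (a) and (b) of Theorem 5.1 hold on bounded-degree graphs of the form $C+H(w)$.*

*Proof.* Let $\varphi$ be a formula as above, with variables $x_1,\dots,x_n$ and $m\ge n$ clauses. Let $K\ge1$ be a constant, chosen later.

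The network $H$ has nodes $s=y_0,y_1,\dots,y_n$ and $z_0,\dots,z_m=t$. It also has a node $[\lambda]$ for each literal $\lambda$, and a node $[j,\lambda]$ for each literal $\lambda$ of clause $j$. Its arcs are:

- $y_{i-1}\to[\lambda]\to y_i$ for $\lambda\in\{x_i,\neg x_i\}$;
- the *bridge* $y_n\to z_0$;
- $z_{j-1}\to[j,\lambda]\to z_j$ for each literal $\lambda$ of clause $j$;
- $K$ parallel *conflict arcs* $[\neg\lambda]\to[j,\lambda]$ for each literal $\lambda$ of clause $j$.

The arcs of the first three kinds are *regular*, and there are $4n+6m+1\le11m$ of them. The network is acyclic and has bounded degree. Let $G=C+H(w)$, and let $e$ be an edge on the path of the bridge.

A *route* is a path of regular arcs from $s$ to $t$. Every path from $s$ to $t$ through the bridge is a route, since no arc returns from the clause half to the variable half. There are $2^n3^m\le6^m$ routes. A *shortcut* of a route is a conflict arc with both ends on that route.

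A route defines an assignment, which makes $\lambda$ true when the route visits $[\lambda]$. It also selects one literal in each clause. Each selected literal that is false gives $K$ shortcuts, and there are no other shortcuts. Thus $\varphi$ is satisfiable if and only if some route has no shortcut.

Deleting $e$ affects only the bridge. By Lemma 5.7, $e$ is pivotal for $B$ exactly when $G_{B\cup\{e\}}$ contains $C$, has an intact path from $s$ to $t$, and has no such path that avoids the bridge. This has two consequences for the graph $G_{B\cup\{e\}}$.

**(i)** If $e$ is pivotal, then some route is intact and none of its shortcuts is intact. Indeed, an intact shortcut would bypass the bridge.

**(ii)** Let $R$ be a route without shortcuts. If $C$ is present and the intact regular arcs are exactly those of $R$, then $e$ is pivotal, whatever the state of the conflict arcs. Indeed, an intact path that avoids the bridge uses a conflict arc. The arcs just before and after it are regular, so they belong to $R$, and the conflict arc would be a shortcut of $R$.

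*Statement (a).* The problem is in NP, with $B$ as the certificate. For hardness, let $K=1$, and make exactly the edges of the conflict arcs exogenous. Then every shortcut of an intact route is intact. By (i) and (ii), $\mathrm{Shapley}(e)>0$ if and only if $\varphi$ is satisfiable.

*Statement (b).* Make all edges endogenous. Let $|C|$ count the vertices and edges of $C$, and put $\beta=|C|+11(|w|+1)$. At most $\beta m$ players lie in $C$ or on regular arcs. Note that $\beta$ does not depend on $K$.

Suppose that $\varphi$ is satisfiable. By (ii), prescribing the presence or absence of these at most $\beta m$ players suffices to make $e$ pivotal. By (1) and (2),
$$\mathrm{Shapley}(e)\ge4^{-\beta m}.\tag{5}$$

Suppose instead that every assignment violates at least $\eta m$ clauses. Then every route has at least $\eta Km$ shortcuts. Each arc has $d=|w|$ players that belong to it alone, which we call its *private* players. Fix $p$ and put $\xi=p^d$.

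A route has at least $m$ arcs other than the bridge. For it to witness (i), these arcs must keep all their private players, and each shortcut must lose one. By independence, this has probability at most
$$\xi^m(1-\xi)^{\eta Km}\le\big(\xi\exp(-\eta K\xi)\big)^m\le(\eta K)^{-m}.$$
The bound does not depend on $p$. Choose $K=\lceil48\cdot4^\beta/\eta\rceil$. A union bound over the routes and (2) give
$$\mathrm{Shapley}(e)\le\Big(\frac6{\eta K}\Big)^m\le8^{-m}\,4^{-\beta m}.\tag{6}$$

Finally, $N\le(\beta+3K|w|)\,m$. Put $c=1/(\beta+3K|w|)$, so that $2^{cN}\le2^m$. An estimate within this ratio is at least $2^{-m}4^{-\beta m}$ in case (5), and at most $4^{-m}4^{-\beta m}$ in case (6). It therefore distinguishes the two cases. ∎

The hardness side of Theorem 5.1 now follows. Take the switch of Lemma 5.6, make it tight, and apply Lemma 5.8. By (4), the constructed graphs belong to $\mathcal G$. The switch depends only on $q$ and $\mathcal G$, so the reduction takes polynomial time.

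### 5.3 Proof of Tractability

This side is the gap argument of [17, 18]. Suppose that every minimal support in $\mathcal G$ has at most $b$ vertices and edges in total.

Let $e$ be pivotal for $B$. Take a minimal support inside $G_{B\cup\{e\}}$, and let $S\subseteq B$ be its set of players other than $e$. Then $|S|\le b$, and $e$ is pivotal for $S$ by monotonicity. So positivity can be decided by trying all sets of at most $b$ players. Moreover, a positive value is at least
$$\frac{|S|!\,(N-|S|-1)!}{N!}\ge N^{-(b+1)}.$$

Sample random orders, and report the fraction in which $e$ is pivotal for its predecessors. By Hoeffding's inequality, polynomially many samples give additive error at most $\epsilon N^{-(b+1)}/2$ with probability $1-\delta$. For $\epsilon\le1$, this is within ratio $1+\epsilon$ of a positive value. If the value is zero, so is the estimate. This completes the proof of Theorem 5.1. ∎

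## 6 Shapley Value of Vertices

Now $X$ is a set of $N$ endogenous vertices, and $G_B$ is obtained by deleting the vertices of $X\setminus B$ together with their edges.

### 6.1 Complexity of Exact Computation

For vertices, [17] proves hardness from word length four and leaves length three open, even for RPQs.

**Theorem 6.1.** *Let $q$ be a CRPQ without redundancy. If all words in its languages have length at most two, then the Shapley value of a vertex is computable in polynomial time. Otherwise, the problem is $\mathrm{FP}^{\#\mathrm P}$-complete, even if all vertices are endogenous.*

*Proof.* For tractability, the query fails unless all vertices of $W$ are present. Conditioned on that event, the block of $z$ in Section 4.3 depends only on the presence of $z$. So the same formula applies, multiplied by the probability of the event.

For hardness, (3) holds for arbitrary subgraphs. Apply the interpolation of Section 4.2 with $\kappa=|V(C)|$ and $d=\ell-1$. The players of $P$ are its interior vertices, and $e$ is an inner vertex of the last new path. This recovers $U$.

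Given a bipartite graph, place its two sides in layers 1 and 2, with its edges between them. Let every other layer be a single vertex, and include all edges between the other pairs of consecutive layers. Then $2^{\ell-3}(1-U(1/2))$ is the fraction of vertex sets of the bipartite graph that are not independent. Counting independent sets in bipartite graphs is #P-hard [20]. ∎

### 6.2 Complexity of Approximation

**Theorem 6.2.** *Theorem 5.1 holds with vertices in place of edges.*

*Proof.* Section 5.3 applies as written. Lemmas 5.3–5.7 do not refer to players. In Lemma 5.8, let $e$ be an inner vertex of the path of the bridge, which exists since $|w|\ge2$. The private players of an arc are now its $d=|w|-1$ inner vertices. For (a), make exactly the private players of the conflict arcs exogenous.

Both ends of a shortcut of an intact route are present. So, as before, the shortcut is intact if and only if all its private players are present. For (ii), we keep the vertices of $C$ and of $R$, and delete the other vertices of regular arcs. The bounds in terms of $\beta$ and $K$ hold for vertices too, and the rest of the proof is unchanged. ∎

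For vertices we can also allow backward navigation.

**Theorem 6.3.** *Let $q$ be a two-way query, and consider all graphs, with exogenous vertices allowed. If $q$ is bounded, then the Shapley value of a vertex has a multiplicative FPRAS. Otherwise, it is NP-complete to decide whether this value is positive.*

*Proof.* The bounded case and membership in NP are as before. Let $q$ be unbounded. If $q$ has a switch, we make it tight and apply the vertex version of Lemma 5.8. So assume that it has none. We show that $q$ then simulates undirected connectivity.

*Step 1: there are a context $C$ and a stable word $w$ such that $C+w\models q$, and $C+H(w)\not\models q$ whenever $s$ and $t$ lie in different weak components of $H$.*

By Lemmas 5.3 and 5.5, there is a minimal support $C+ww'w''$ with $w\equiv w'\equiv w''$ stable. Since $ww'w''\equiv w$, we have $C+w\models q$.

Let $C^\circ$ be $C$ with two added paths reading $w$: one from $s$ to a fresh vertex $t'$, and one from a fresh vertex $s'$ to $t$. Deleting the interior of $w'$ from the minimal support falsifies $q$, and $w''\equiv w$. Hence $C^\circ\not\models q$.

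Now let $s$ and $t$ lie in different weak components of $H$. The component of $s$, with an isolated terminal $t'$, is a network. The rest of $H$, with an isolated terminal $s'$, is another. If $C+H(w)\models q$, then two applications of Lemma 5.4 give $C^\circ\models q$, a contradiction.

*Step 2: paths can be replaced by zigzags.* Let $Y$ be the network with arcs
$$s\to g,\quad h\to g,\quad h\to t,\quad g\to g',\quad h'\to h.$$
We claim that $C'+w\models q$ implies $C'+Y(w)\models q$, for every context $C'$.

As $(C',w)$ is not a switch, $C'+H(w)\models q$ for some broken $H$. Let $S$ be the set of nodes reachable from $s$, and let $T\ni t$ be the rest. No arc goes from $S$ to $T$. Give $s$ the number 0. Number $T\setminus\{t\}$ topologically by $1,\dots,i$, and $S\setminus\{s\}$ topologically by $i+3,\dots,n-1$. Give $t$ the number $n\ge i+3$. These numbers increase along arcs.

In $Y$, give $s$ and $h'$ the number 0, $h$ the number $i+1$, $g$ the number $i+2$, and $t$ and $g'$ the number $n$. Stretch both networks. The stretched $Y(w)$ consists of two lines reading $w^n$, one starting at $s$ and one ending at $t$, and a link from position $i+1$ of the second to position $i+2$ of the first.

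Map the nodes of $S$ to the first line and those of $T$ to the second, according to their numbers. Arcs within $S$ or within $T$ follow their line, and arcs from $T$ to $S$ use the link. This is a homomorphism between the stretched pieces that fixes the terminals, which proves the claim.

Start from $C+w$ and apply the claim repeatedly to the arc entering $t$. We get $C+Y_j(w)\models q$ for all $j\ge1$, where $Y_j$ is the zigzag
$$s\to g_1\leftarrow h_1\to g_2\leftarrow\cdots\leftarrow h_j\to t$$
with a pendant arc leaving each $g_i$ and a pendant arc entering each $h_i$.

*Step 3: the reduction.* Given an undirected graph $\Gamma$ and distinct vertices $x,y,z$, it is NP-complete to decide whether some induced path from $x$ to $y$ passes through $z$ [5, 15].

Build a network $H$ with a node for each vertex and each edge of $\Gamma$, and an arc from each vertex to each edge incident with it. Let $s=x$, and add a node $t$ with an arc $y\to t$. Attach a pendant arc leaving each edge node, and a pendant arc entering each vertex node other than $x$. In $G=C+H(w)$, let the players be the vertices of $\Gamma$ other than $x$ and $y$.

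If $\Gamma[B\cup\{x,y\}]$ connects $x$ to $y$, then $G_B$ contains some $C+Y_j(w)$, so $G_B\models q$. Otherwise, split the non-intact arcs as in the proof of Lemma 5.7. This maps $G_B$ to a graph $C+H'(w)$ in which $H'$ has $s$ and $t$ in different weak components. By Step 1, $G_B\not\models q$.

The minimal winning coalitions are therefore the interiors of the induced paths from $x$ to $y$. So $z$ has positive Shapley value if and only if it lies on such a path. ∎

## 7 Concluding Remarks

Assuming NP ⊄ BPP, boundedness decides whether the Shapley value of a UCRPQ has a multiplicative FPRAS. This holds for edges and for vertices, on general and on acyclic graphs, with or without exogenous items.

We do not settle two-way queries with edges as players. Lemma 5.8 applies whenever such a query has a switch, but undirected connectivity $(x,(a\mid a^-)^*,y)$ has none. Our results on exact computation are limited to CRPQs without quantifiers or unions, and we have not considered negation.
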